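# Sharp limits on the smoothness and speed of interior point continuous trajectories for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point trajectory of Sun and Liao is generated by a vector field that is Lipschitz up to the boundary of the feasible set. We study how much smoother and faster such a trajectory can be. Consider feasible descent flows $\dot x=-G(x)c$ on a $d$-dimensional polytope that converge for every objective and every interior starting point. Suppose that $G$ has Hölder smoothness $s>1$ up to the boundary, and that the unique solution lies on $d+\kappa$ facets in general position, with $\kappa\ge1$. Then the best possible order of the objective gap is exactly $t^{-1/\min(s-1,\kappa)}$. General position is not needed for $s\le2$. A related lower bound holds for fields that depend arbitrarily on $c$. On a general convex body, a differentiable $G$ can give exponential convergence from all interior points to a sharp minimizer only if the tangent cone there is symmetric, and every symmetric cone occurs in this way.

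*Mathematics Subject Classification.* Primary: 90C05; Secondary: 90C51, 34D05, 52C35.

*Key words and phrases.* Linear programming, continuous trajectory, degeneracy, lower bound, symmetric cone.

## 1. Introduction.

This paper concerns the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$

with $A\in R^{m\times n}$ and a bounded feasible set, and the ordinary differential equations

$$\dot x=f(x),\qquad x(0)=x_0,\tag{2}$$

whose solutions travel through the interior of that set to an optimal solution. Sun and Liao [22] proposed the field

$$f(x)=-XP_{AX}\,(Xc-\mu(x)e).\tag{3}$$

Here $X=\mathrm{diag}(x)$, $e$ is the all-ones vector, $P_{AX}$ is the orthogonal projection onto $\ker AX$, and $\mu(x)\ge0$ is an explicit centering weight. They proved that (3) is Lipschitz up to the boundary, that it decreases the objective, and that every interior trajectory converges to an optimal solution. We ask how much smoothness and speed can be added to these properties by any choice of $f$.

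The related literature falls into three groups.

a) Affine scaling trajectories were analyzed by Bayer and Lagarias [4] and by Adler and Monteiro [1]. Megiddo and Shub [15] showed that their field extends differentiably to the closed polyhedron.

b) Other scalings were studied by Faybusovich [10] and by Alvarez *et al*. [2]. The entropy scaling converges exponentially [8, 17], and power scalings converge at power rates [18]. Azizian *et al*. [3] relate the rate of a Bregman method to the boundary behavior of its kernel. These results concern particular families of fields.

c) Vector fields tangent to a union of hyperplanes are the logarithmic derivations of Saito [20], described for generic arrangements by Yuzvinsky [26]. Linear fields tangent to a cone were studied by Gowda and Tao [13]. The simple polytopes are exactly those that are manifolds with corners [11].

We prove lower bounds for all feasible descent fields that are tangent to the boundary and converge from every interior point. The obstruction is that a smooth field cannot turn quickly near a degenerate vertex. Its low order Taylor terms must be radial, and a nonzero radial term traps trajectories at the vertex even when it is not optimal. There are three main results.

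1. Let $f=-G(x)c$, where one matrix function $G$ of smoothness $s>1$ serves all objectives. If the unique solution has degeneracy $\kappa\ge1$, the best order of the gap is $t^{-1/\min(s-1,\kappa)}$, provided that $s\le2$ or the vertex is in general position (Theorem 3.11). In particular, no $C^{1,1}$ scaling improves on the order $1/t$ of affine scaling at any degenerate vertex.

2. Let $f$ be any field of smoothness $s>1$ for one fixed objective, possibly designed with knowledge of the solution. If a degenerate vertex in general position is neither a minimizer nor a maximizer, then some starting point $x_0\ge\varepsilon e$ needs time at least of order $\varepsilon^{-\min(s-1,\kappa)}$ to reach a fixed accuracy (Theorem 3.6). A Lipschitz field needs only $O(\log(1/\varepsilon))$.

3. On any convex body, a differentiable $G$ serving all objectives can give exponential convergence from all interior points to a sharp minimizer only if the tangent cone there is homogeneous and self-dual (Theorem 3.9). Symmetric cones are known to be the cones with self-scaled barriers [14]. Our characterization assumes no barrier, no metric and no symmetry of $G$.

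To our knowledge, these lower bounds are new. The rates of the power scalings, which provide most of the matching upper bounds, are essentially those of group b). We reprove them in the uniform form that we need.

Section 2 fixes the definitions. Section 3 constructs the fast trajectories and proves the lower bounds. Section 4 gives examples, including the field (3), and Section 5 lists what remains open.

## 2. Preliminaries and definitions.

Let $\mathscr P=\{x:Ax=b,\ x\ge0\}$, $\mathscr P^+=\{x\in\mathscr P:x>0\}$, $V=\ker A$ and $d=n-m$.

**Assumption 2.1.** (a) $\mathscr P$ is bounded and $\mathscr P^+$ is nonempty. (b) $A$ has full row rank. (c) The $n$ inequalities define $n$ distinct facets.

Part (c) can be arranged by deleting redundant constraints. Some results apply to any compact convex set $\mathscr B$ whose affine hull is parallel to a Euclidean space $V$. We write $\mathscr B^+$ for its relative interior, take objectives $c$ in $V$, and put

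$$\mathrm{gap}(x)=c^Tx-\min_{y\in\mathscr B}c^Ty.$$

The letters $a$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the data, the field and the starting point.

### 2.1. Admissible fields.

**Definition 2.2.** A Lipschitz map $f:\mathscr B\to V$ is an *admissible field* for $c$ if

(a) for every $x_0\in\mathscr B^+$, the solution of (2) stays in $\mathscr B^+$ for all real $t$;

(b) $c^Tf(x)\le0$ on $\mathscr B$;

(c) $\mathrm{gap}(x(t))\to0$ as $t\to+\infty$, for every $x_0\in\mathscr B^+$.

A Lipschitz map $G$ from $\mathscr B$ to the linear operators on $V$ is an *admissible scaling* if $-G(x)c$ is an admissible field for every $c\in V$.

Condition (a) says that the field is tangent to the boundary. For a scaling, negative times add nothing, since they correspond to the objective $-c$.

By continuous dependence, the flow of an admissible field preserves $\mathscr B$ for all real $t$. For $\mathscr B=\mathscr P$ this gives

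$$f_i(x)=0\quad\text{whenever } x\in\mathscr P \text{ and } x_i=0.\tag{4}$$

Conversely, bounds $|f_i(x)|\le Cx_i$ imply (a).

For $s\ge1$, write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The class $\mathcal H^s$ consists of the continuous maps on $\mathscr B$ that are $C^k$ on $\mathscr B^+$, with $k$th derivatives uniformly $\alpha$-Hölder. Thus $\mathcal H^1$ is the Lipschitz class and $\mathcal H^2=C^{1,1}$. The classes shrink as $s$ grows. At each $v\in\mathscr B$, a map in $\mathcal H^s$ has a Taylor polynomial of degree less than $s$ with remainder $O(\|x-v\|^s)$.

### 2.2. Vertices and cones.

A closed convex cone $K\subset V$ is *proper* if it has interior points and contains no line. Its dual cone is $K^*$. It is *symmetric* if its linear automorphisms act transitively on $\operatorname{int}K$ and it is self-dual for some inner product.

A point $v\in\mathscr B$ is a *vertex* if its tangent cone $K_v=\overline{\mathrm{cone}}(\mathscr B-v)$ is proper. It is a *sharp minimizer* if $c\in\operatorname{int}K_v^*$, and then

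$$a\|x-v\|\le\mathrm{gap}(x)\le C\|x-v\|\qquad(x\in\mathscr B).\tag{5}$$

A unique solution of (1) is always sharp.

**Definition 2.3.** For a vertex $v$ of $\mathscr P$, let $N(v)=\{i:v_i=0\}$. The *degeneracy* of $v$ is $\kappa(v)=|N(v)|-d$, and $v$ is *degenerate* if $\kappa(v)\ge1$. The vertex is in *general position* if any $d$ of the functionals $h\mapsto h_i$, $i\in N(v)$, are linearly independent on $V$.

At every vertex, the coordinates in $N(v)$ determine a vector of $V$. The polytope is *simple* if no vertex is degenerate.

## 3. The smoothness and the speed of interior point trajectories.

### 3.1. The construction of fast trajectories.

For $s\ge1$ and $x>0$, put

$$W=X^s,\qquad \Pi=I-WA^T(AWA^T)^{-1}A,\qquad G_s=\Pi W=W\Pi^T.$$

If the columns of $U$ form a basis of $V$, then

$$G_s=U(U^TW^{-1}U)^{-1}U^T.\tag{6}$$

The matrix $G_2=XP_{AX}X$ gives affine scaling, and $G_1$ gives the entropy scaling. Stewart [21] and Todd [23] proved that $\|\Pi\|$ is bounded over all positive diagonal $W$. Hence

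$$|(G_s(x)c)_i|\le Cx_i^s.\tag{7}$$

Our first lemma extends the differentiation argument of [22, Lemma 3.4] to all orders.

**Lemma 3.1.** *For every $s\ge1$, $G_s$ extends to a map of class $\mathcal H^s$ on $\mathscr P$.*

Proof: Let $\delta_i=x_i\,\partial/\partial x_i$ and $E_i=e_ie_i^T$, where $e_i$ is the $i$th unit vector. Differentiating (6) and $\Pi=G_sW^{-1}$ gives

$$\delta_iG_s=s\,x_i^s\,\Pi E_i\Pi^T,\qquad \delta_i\Pi=s\,\Pi E_i(\Pi-I).$$

For a multi-index $\beta$ we have $x^\beta\partial^\beta=\prod_j\delta_j(\delta_j-1)\cdots(\delta_j-\beta_j+1)$. If $\beta_i\ge1$, we may apply $\delta_i$ first. Each entry of $x^\beta\partial^\beta G_s$ is then $x_i^s$ times a polynomial in the entries of $\Pi$. Therefore

$$\|x^\beta\partial^\beta G_s\|\le C\min\{x_i^s:\beta_i\ge1\}\qquad(\beta\ne0).$$

Write $s=k+\alpha$, and fix $\beta$ with $|\beta|=k$ and an index $j$. Let $\xi$ be the smallest coordinate of $x$ in the support of $\beta+e_j$. Then

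$$\|\partial_j\partial^\beta G_s\|\le\frac{C\xi^s}{x_j\,\xi^k}\le Cx_j^{\alpha-1}$$

on the whole positive orthant. Integrating one coordinate at a time gives

$$\|\partial^\beta G_s(x)-\partial^\beta G_s(x')\|\le C\sum_j|x_j^\alpha-(x_j')^\alpha|\le C\|x-x'\|^\alpha.\qquad\square$$

Choose $R$ larger than every coordinate on $\mathscr P$, and put $\psi(\xi)=\int_\xi^Ru^{-s}du$.

**Lemma 3.2.** *The scaling $G_s$ is admissible. For each $c$ there is a constant $C$, independent of $x_0$ and of $\varepsilon,\eta\in(0,R)$, such that its trajectory from $x_0\ge\varepsilon e$ satisfies*

$$\mathrm{gap}(x(t))\le C\eta\qquad\text{for all } t\ge C(\psi(\varepsilon)+\psi(\eta)).$$

*In particular, the gap decays exponentially if $s=1$, and it is $O(t^{-1/(s-1)})$ if $s>1$.*

Proof: Conditions (a) and (b) of Definition 2.2 follow from (7) and (6). For $g\in V$ we have $\Pi g=g$, so

$$\frac d{dt}\sum_ig_i\psi(x_i)=g^TW^{-1}G_sc=c^Tg.\tag{8}$$

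Call $g\in V$ *elementary* if $\|g\|_1=1$ and its support is minimal among the nonzero vectors of $V$. There are finitely many such vectors. Assume $c\ne0$, and let $\gamma$ be the least value of $|c^Tg|$ over the elementary $g$ with $c^Tg<0$.

Fix $t\ge(\psi(\varepsilon)+\psi(\eta))/\gamma$. For each of these $g$, (8) gives

$$\sum_ig_i\psi(x_i(t))\le\psi(\varepsilon)-\gamma t\le-\psi(\eta).$$

Since $\psi$ is positive and decreasing, some index $i$ has $g_i<0$ and $x_i(t)\le\eta$.

Let $x^*$ be optimal. By conformal decomposition [19], $x^*-x(t)=\sum_l\lambda_lg^l$ with at most $n$ terms. Here $\lambda_l>0$, each $g^l$ is elementary, and each nonzero entry of $g^l$ has the sign of the corresponding entry of $x^*-x(t)$. If $c^Tg^l<0$, the index found above satisfies

$$\lambda_l|g^l_i|\le x_i(t)-x_i^*\le\eta,$$

so $\lambda_l\le C\eta$. Hence $\mathrm{gap}(x(t))=-\sum_l\lambda_lc^Tg^l\le C\eta$. □

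**Remark 1.** The trajectories themselves converge. The angle condition of Tseng and Luo [24], quoted in [22, Theorem 3.9], states that $\|G_2(x)c\|\le C\,c^TG_2(x)c$ with $C$ depending only on $A$ and $c$. Since $G_s(x)=G_2(x^{s/2})$, it gives every trajectory finite length.

Next we clear the denominator of $G_1$. Put $D(x)=\det(AXA^T)$ and $\widehat G=DG_1$. The entries of $\widehat G$ are polynomials.

**Lemma 3.3.** *The scaling $\widehat G$ is admissible. If the unique solution $v$ of (1) is in general position and $\kappa=\kappa(v)\ge1$, then every interior trajectory has gap $O(t^{-1/\kappa})$.*

Proof: The function $D$ is positive and bounded on $\mathscr P^+$. So the trajectories of $\widehat G$ are those of $G_1$ under an increasing bijection of the time axis, and $\widehat G$ is admissible.

Let $x\in\mathscr P^+$ be near $v$, and put $h=x-v$. Let $S\subset N(v)$ index the $d$ smallest of the coordinates $x_i$, $i\in N(v)$. General position has two consequences. The complement $B$ of $S$ indexes a nonsingular submatrix $A_B$, and $\max_{i\in S}x_i\ge a\|h\|$.

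The set $B$ consists of the support of $v$ and the $\kappa$ remaining indices of $N(v)$. By the Cauchy–Binet formula,

$$D(x)\ge\det(A_B)^2\prod_{i\in B}x_i\ge a\|h\|^\kappa.$$

Also $h^TX^{-1}h\le C\|h\|$ near $v$. By (6), the Cauchy–Schwarz inequality and (5),

$$c^TG_1c\ge\frac{(c^Th)^2}{h^TX^{-1}h}\ge a\|h\|.$$

Thus $\frac d{dt}\mathrm{gap}\le-a\,\mathrm{gap}^{\kappa+1}$ for all large $t$. □

### 3.2. Lower bounds at vertices in general position.

The following algebraic fact is known in the theory of generic arrangements [26]. We give a direct proof using the interpolation basis of Chung and Yao [7].

**Lemma 3.4.** *Let $v$ be in general position, with $\kappa=\kappa(v)\ge1$. Let $\theta:V\to V$ be a nonzero homogeneous polynomial map of degree $j\le\kappa$. Suppose that $\theta_i(h)=0$ whenever $i\in N(v)$ and $h_i=0$. Then $j\ge1$ and $\theta(h)=q(h)h$ for a scalar form $q$ of degree $j-1$.*

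Proof: A constant $\theta$ would have all its coordinates in $N(v)$ equal to zero, so $j\ge1$. For $i\in N(v)$, write $\theta_i=h_iq_i$. It suffices to show that the forms $q_i$ coincide.

Fix distinct $i,l\in N(v)$, and let $N'=N(v)\setminus\{i,l\}$. For each $S\subset N'$ with $|S|=d-1$, the equations $h_r=0$, $r\in S$, define a line in $V$. Let $u^S$ span it. By general position, $u^S_r\ne0$ for every $r\in N(v)\setminus S$. The vector $\theta(u^S)$ lies on the same line, so $q_i(u^S)=q_l(u^S)$.

The products $p_S=\prod_{r\in N'\setminus S}h_r$ have degree $\kappa-1$, and $p_S(u^{S'})\ne0$ exactly when $S=S'$. Their number is $\binom{d+\kappa-2}{d-1}$, which is the dimension of the space of forms of degree $\kappa-1$ on $V$. So they form a basis, and a form of that degree vanishing at every $u^S$ is zero. Applying this to $h_i^{\kappa-j}(q_i-q_l)$ gives $q_i=q_l$. □

The next lemma shows that global convergence rules out these radial terms.

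**Lemma 3.5.** *Let $v$ be a degenerate vertex in general position that neither minimizes nor maximizes $c^Tx$ on $\mathscr P$. Let $s>1$ and $\rho=\min(s-1,\kappa(v))$. Then every admissible field $f\in\mathcal H^s$ for $c$ satisfies*

$$\|f(x)\|\le C\|x-v\|^{1+\rho}\qquad(x\in\mathscr P).\tag{9}$$

Proof: Since $f\in\mathcal H^{1+\rho}$, it suffices to show that its Taylor terms at $v$ of degree less than $1+\rho$ vanish. Suppose not. Let $\theta$ be the first nonzero term, and let $j$ be its degree. Then $j\le\kappa(v)$, and for some $\delta>0$,

$$f(v+h)=\theta(h)+O(\|h\|^{j+\delta}).$$

For $h\in K_v$ we have $\theta(h)=\lim_{\varepsilon\downarrow0}\varepsilon^{-j}f(v+\varepsilon h)$. Hence $c^T\theta\le0$ on $K_v$. By (4), $\theta_i$ vanishes on the facet $\{h\in K_v:h_i=0\}$ for each $i\in N(v)$, and therefore on the hyperplane spanned by that facet. Lemma 3.4 gives $\theta(h)=q(h)h$ with $q\ne0$.

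Because $v$ is not a maximizer, the open set $\{h\in\operatorname{int}K_v:c^Th>0\}$ is nonempty. The polynomial $q$ is nonpositive on this set and cannot vanish identically there. So $q(u)<0$ for some unit vector $u\in\operatorname{int}K_v$.

Along a trajectory, write $x-v=rw$ with $\|w\|=1$. Then

$$\dot r=q(w)r^j+O(r^{j+\delta}),\qquad \dot w=r^{-1}(I-ww^T)f(x)=O(r^{j+\delta-1}).$$

Hence there are $\eta,r_1>0$ such that, while $\|w-u\|\le\eta$ and $r\le r_1$,

$$\dot r\le-ar^j,\qquad \|\dot w\|\le Cr^{\delta-1}(-\dot r).$$

Start at $v+r_0u\in\mathscr P^+$, with $r_0<r_1$ and $Cr_0^\delta/\delta<\eta$. The second inequality shows that $w$ moves by less than $\eta$ in total. So both inequalities hold for all $t\ge0$, and the first gives $x(t)\to v$. Since $v$ is not a minimizer, this contradicts Definition 2.2(c). □

Whenever (9) holds, $r(t)=\|x(t)-v\|$ satisfies $|\dot r|\le Cr^{1+\rho}$. Consequently

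$$|r(t)^{-\rho}-r(0)^{-\rho}|\le Ct\qquad(t\ge0),\tag{10}$$

with $C$ independent of $x_0$.

**Theorem 3.6.** *Let $v$, $c$, $s$ and $\rho$ be as in Lemma 3.5. For an admissible field $f$, let $T_f(\varepsilon)$ be the supremum, over feasible $x_0\ge\varepsilon e$, of the time needed to reach $\mathrm{gap}(x)\le\frac12\mathrm{gap}(v)$. Then every admissible $f\in\mathcal H^s$ satisfies*

$$T_f(\varepsilon)\ge a\,\varepsilon^{-\rho}\qquad\text{for all small }\varepsilon>0.$$

*This order is attained when $s\le\kappa(v)+1$. In the class $\mathcal H^1$, one can achieve $T_f(\varepsilon)=O(\log(1/\varepsilon))$.*

Proof: Choose $u\in V$ with $u_i\ge1$ for all $i\in N(v)$. For small $\varepsilon$, the point $x_0=v+\varepsilon u$ is feasible and satisfies $x_0\ge\varepsilon e$. The target set is at a fixed positive distance from $v$, so (10) gives the lower bound.

The upper bounds are attained by $-G_sc$ and $-G_1c$, by Lemma 3.1 and by Lemma 3.2 with $\eta$ fixed. □

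### 3.3. Lower bounds at arbitrary vertices.

We now drop both general position and polyhedrality. For a proper cone $K$, let $\Gamma$ be the identity component of its group of linear automorphisms. The Lie algebra of $\Gamma$ is

$$\mathfrak g=\{M:\exp(tM)K=K\text{ for all real }t\}.$$

An operator is *positive stable* if all its eigenvalues have positive real part. The next lemma is standard; see [12] for part (b).

**Lemma 3.7.** *Let $K$ be proper and $M\in\mathfrak g$.*

*(a) If $u\in\operatorname{int}K$, $\lambda\ge0$ and $Mu-\lambda u\in K$, then $\|\exp(-tM)\|\le C\exp(-\lambda t)$ for $t\ge0$.*

*(b) $M$ is positive stable if and only if $Mu\in\operatorname{int}K$ for some $u\in\operatorname{int}K$.*

*(c) If a group of linear automorphisms of $K$ has an open orbit in $\operatorname{int}K$, then that orbit equals $\operatorname{int}K$.*

Proof: (a) The maps $T_t=\exp(t(\lambda I-M))$ preserve $K$, and $\frac d{dt}T_tu=-T_t(Mu-\lambda u)\in-K$. So for $t\ge0$ they map $K\cap(u-K)$ into itself. This set is compact and has interior points, so the maps are uniformly bounded.

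(b) Sufficiency follows from (a) with a small $\lambda>0$. For necessity, take $w\in\operatorname{int}K$ and $u=\int_0^\infty\exp(-tM)w\,dt$. Then $u\in\operatorname{int}K$ and $Mu=w$.

(c) Order $V$ by $K$. An open orbit containing $u$ contains the order interval $[(1-\eta)u,(1+\eta)u]$ for some $\eta>0$. By invariance, the same $\eta$ works at every point of the orbit. Hence the orbit is also closed in the connected set $\operatorname{int}K$. □

The next proposition is the key step.

**Proposition 3.8.** *Let $K\subset V$ be proper, and let $c\mapsto L_c$ be a linear map from $V$ to $\mathfrak g$. Suppose that*

$$\Omega=\{c\in V:L_c\text{ is positive stable}\}$$

*is nonempty and contains no affine line. Then $K$ is symmetric.*

Proof: *Step 1: $K$ is homogeneous.* Take $c_0\in\Omega$ and $u\in\operatorname{int}K$ with $L_{c_0}u\in\operatorname{int}K$. If $L_cu=0$, then $c_0+tc\in\Omega$ for all real $t$ by Lemma 3.7(b), so $c=0$. Thus $c\mapsto L_cu$ is a bijection of $V$. It follows that $\mathfrak gu=V$ and that the orbit $\Gamma u$ is open. By Lemma 3.7(c), $\Gamma u=\operatorname{int}K$.

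*Step 2: $\mathfrak g$ is reductive.* Take a maximal chain $0=V_0\subset\dots\subset V_p=V$ of $\mathfrak g$-invariant subspaces. The induced representation $\pi$ on $\bigoplus_jV_j/V_{j-1}$ is completely reducible, and $\pi(M)$ has the same eigenvalues as $M$.

Suppose that $\pi(M)=0$, so that $M$ is nilpotent. By Step 1, there is a $c$ with $L_cu=Mu$. For every real $t$, the operator $L_{c_0}+t(L_c-M)\in\mathfrak g$ maps $u$ to $L_{c_0}u$, and is therefore positive stable. It has the same eigenvalues as $L_{c_0+tc}$. Hence $c_0+tc\in\Omega$ for all $t$, which forces $c=0$ and $Mu=0$. By Lemma 3.7(a), $\exp(-tM)$ is bounded for $t\ge0$. Since $M$ is nilpotent, $M=0$.

So $\pi$ is faithful. A real Lie algebra with a faithful, completely reducible, finite-dimensional representation is the direct sum of a semisimple ideal and its center [5, Chapter I, §6.4]. Write $\mathfrak g=\mathfrak s\oplus\mathfrak z$ accordingly.

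The last two steps are a version of the classical relation between reductive groups and self-dual cones; compare [16, 25].

*Step 3: $\mathfrak g$ is closed under adjoints for some inner product.* Let $Z\in\mathfrak z$. For large $\lambda$, both vectors $(\lambda I\pm Z)u$ lie in $K$. Since $Z$ commutes with $\Gamma$ and $\Gamma u=\operatorname{int}K$, both operators $\lambda I\pm Z$ map $K$ into $K$.

If $x$ spans an extreme ray of $K$, the identity $2\lambda x=(\lambda I+Z)x+(\lambda I-Z)x$ shows that $x$ is an eigenvector of $Z$. The extreme rays span $V$. So $V$ is a direct sum of real joint eigenspaces of $\mathfrak z$, each of which is invariant under $\mathfrak s$.

Let $\mathfrak s=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition. Each eigenspace has an inner product in which $\mathfrak k$ acts by skew operators and $\mathfrak p$ by self-adjoint operators. Indeed, by Weyl's unitary trick, its complexification has a Hermitian inner product invariant under the compact real form $\mathfrak k+i\mathfrak p$, and we take the real part. Declare distinct eigenspaces orthogonal. Then $\mathfrak z$ acts by self-adjoint operators, so $\mathfrak g$ and $\Gamma$ are closed under adjoints.

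*Step 4: $K$ is self-dual.* Let $K'$ be the dual of $K$ in this inner product. By Step 3, $\Gamma$ preserves $K'$. The interiors of $K$ and $K'$ meet. Otherwise some $w\ne0$ would be nonnegative on $K$ and nonpositive on $K'$, which gives $w\in K'$ and $\langle w,w\rangle\le0$.

Thus $\operatorname{int}K$ is an open orbit of $\Gamma$ inside $\operatorname{int}K'$. Lemma 3.7(c), applied to $K'$, gives $K=K'$. □

**Theorem 3.9.** *Let $v$ be a vertex of a compact convex set $\mathscr B$, and suppose that $K_v$ is not symmetric. Let $G$ be an admissible scaling that is differentiable at $v$. Then for every $c\in\operatorname{int}K_v^*$ there is a nonempty open set of interior starting points from which*

$$\lim_{t\to\infty}\frac{\log\mathrm{gap}(x(t))}{t}=0.$$

*If $G\in\mathcal H^s$ with $1<s\le2$, these trajectories satisfy $\mathrm{gap}(x(t))\ge a\,t^{-1/(s-1)}$ for $t\ge1$.*

Proof: Translate so that $v=0$, and write $K=K_v$. For any $c\in V$, the flow $\phi_t$ of $-G(x)c$ preserves $\mathscr B$ in both time directions. Hence $\pm G(0)c\in K$, so $G(0)=0$. Thus

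$$G(x)c=L_cx+o(\|x\|),$$

where $L_c$ is linear in $c$.

If $h\in\operatorname{int}K$, then $\varepsilon h\in\mathscr B^+$ for small $\varepsilon>0$. Gronwall's inequality gives $\varepsilon^{-1}\phi_t(\varepsilon h)\to\exp(-tL_c)h$ as $\varepsilon\downarrow0$. It follows that $L_c\in\mathfrak g$. By descent, we also have

$$c^T\exp(-tL_c)h\le c^Th\qquad(h\in K,\ t\ge0).\tag{11}$$

If $L_c$ is positive stable, all trajectories starting near $0$ converge to $0$. Then $0$ must be optimal, that is, $c\in K^*$. So $\Omega\subset K^*$, and $K^*$ contains no line. Since $K$ is not symmetric, Proposition 3.8 shows that no $L_c$ is positive stable.

Now fix $c\in\operatorname{int}K^*$. By (11), $\exp(-tL_c)$ is bounded for $t\ge0$. Hence $V$ splits into invariant subspaces $V'\oplus V''$, where $L_c$ is semisimple with imaginary eigenvalues on $V'$ and positive stable on $V''$. The previous paragraph shows that $V'\ne0$.

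Write $x=y+z$ with $y\in V'$ and $z\in V''$. Choose an inner product, with norm $|\cdot|$, for which the two subspaces are orthogonal, $L_c$ is skew on $V'$, and $\langle L_cz,z\rangle\ge\gamma|z|^2$ on $V''$ for some $\gamma>0$. Put

$$\omega(r)=\sup\{|G(x)c-L_cx|/|x|:x\in\mathscr B,\ 0<|x|\le r\},$$

so that $\omega(r)\to0$ as $r\to0$. Wherever $y$ and $z$, respectively, are nonzero,

$$\Big|\frac{d|y|}{dt}\Big|\le\omega(|x|)|x|,\qquad \frac{d|z|}{dt}\le-\gamma|z|+\omega(|x|)|x|.\tag{12}$$

Choose $\Lambda>0$ so that the open cone $\{|z|<\Lambda|y|\}$ meets $\operatorname{int}K$. Then choose $r_1>0$ with $(1+\Lambda)^2\omega(r_1)<\gamma\Lambda$. Consider starting points of $\mathscr B^+$ in this open cone and sufficiently close to $0$. They form a nonempty open set. By descent and (5), their trajectories stay in $\{0<|x|\le r_1\}$.

At a first time with $|z|=\Lambda|y|$, (12) would give

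$$\frac d{dt}(|z|-\Lambda|y|)\le\big(-\gamma\Lambda+(1+\Lambda)^2\omega(r_1)\big)|y|<0,$$

which is impossible. So $|z|<\Lambda|y|$ for all $t\ge0$. The quantities $|x|$, $|y|$ and $\mathrm{gap}(x)$ are therefore within constant factors of each other, and

$$\Big|\frac d{dt}\log|y|\Big|\le(1+\Lambda)\,\omega(|x|)\to0.$$

This proves the first claim. If $G\in\mathcal H^s$ with $1<s\le2$, then $\omega(r)=O(r^{s-1})$. Hence $\frac d{dt}|y|\ge-C|y|^s$, which proves the second. □

No symmetric cone can be added to the hypothesis of Theorem 3.9. The flow that shows this is the Jordan algebra form of the flows in [6, 10].

**Proposition 3.10.** *Let $K$ be symmetric, let $w\in\operatorname{int}K^*$, and let $\mathscr B=\{x\in K:w^Tx\le1\}$. Then $\mathscr B$ has a polynomial admissible scaling whose gap decays exponentially for every objective and every interior starting point.*

Proof: The cone $K$ is the cone of squares of a Euclidean Jordan algebra, and for each $c$ the multiplication $x\mapsto c\circ x$ belongs to $\mathfrak g$ [9, Chapters II and III]. Represent objectives by the trace inner product. By homogeneity, we may assume that $w^Tx=\operatorname{tr}x$. Put

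$$G(x)c=c\circ x-\langle c,x\rangle x.$$

Let $y(t)\in\operatorname{int}K$ solve $\dot y=-c\circ y$ with $y(0)=x_0$, and put $\zeta=1-\operatorname{tr}x_0+\operatorname{tr}y$. Then $x=y/\zeta$ solves $\dot x=-G(x)c$ and stays in $\mathscr B^+$.

Let $c=\sum_{j\ge1}\lambda_jp_j$ be the spectral decomposition, and set $\lambda_0=0$. Then

$$\zeta(t)=\sum_{j\ge0}\nu_j\exp(-\lambda_jt),\qquad \nu_0=1-\operatorname{tr}x_0>0,\quad \nu_j=\langle p_j,x_0\rangle>0\ \ (j\ge1).$$

The objective equals $-\dot\zeta/\zeta$. It decreases exponentially to $\min_{j\ge0}\lambda_j$, which is the optimal value. □

### 3.4. Optimality.

A symmetric polyhedral cone has exactly $d$ facets. Indeed, the connected group $\Gamma$ fixes each of the finitely many extreme rays. In a basis chosen from these rays, it consists of positive diagonal matrices, so its open orbit is an orthant. Theorem 3.9 therefore applies at every degenerate vertex of $\mathscr P$.

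**Theorem 3.11.** *Let $v$ be a degenerate vertex of $\mathscr P$, and let $s>1$. Assume that $s\le2$ or that $v$ is in general position. Put $\rho=\min(s-1,\kappa(v))$.*

*(a) For every admissible scaling $G\in\mathcal H^s$ and every $c$ whose unique solution is $v$, there is a nonempty open set of starting points from which*

$$\mathrm{gap}(x(t))\ge a\,t^{-1/\rho}\qquad(t\ge1).$$

*If $v$ is in general position, this holds from every point of $\mathscr P^+$.*

*(b) There is an admissible scaling in $\mathcal H^s$ for which $\mathrm{gap}(x(t))=O(t^{-1/\rho})$ for all such $c$ and all $x_0\in\mathscr P^+$.*

Proof: (a) If $s\le2$, then $\rho=s-1$, and Theorem 3.9 gives the bound on an open set.

Suppose now that $v$ is in general position. The objectives for which $v$ is neither a minimizer nor a maximizer form the set $V\setminus(K_v^*\cup-K_v^*)$. A polytope with a degenerate vertex has $d\ge3$, so this open set is nonempty and contains a basis of $V$. Applying Lemma 3.5 to each basis vector gives $\|G(x)\|\le C\|x-v\|^{1+\rho}$. So (10) holds for every objective, and (5) yields the claim.

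(b) If $s\le\kappa(v)+1$, use $G_s$, by Lemmas 3.1 and 3.2. Otherwise $s>2$, so $v$ is in general position. Then use $\widehat G$, by Lemma 3.3. □

**Corollary 1.** *The polytope $\mathscr P$ has an admissible $C^1$ scaling with exponential convergence for all objectives and all interior starting points if and only if it is simple. In that case the scaling can be taken real analytic on a neighborhood of $\mathscr P$.*

Proof: Necessity follows from Theorem 3.9. If $\mathscr P$ is simple, the support of each feasible point contains the support $B$ of a vertex, and $A_B$ is nonsingular. Hence $D>0$ on $\mathscr P$, and $G_1=\widehat G/D$ is analytic. It converges exponentially by Lemma 3.2. □

## 4. Illustrative examples.

**Example 4.1 (the Sun–Liao trajectory).** The field (3) is admissible. This follows from Lemma 3.4, equation (15) and Corollary 2 of [22], together with the bound $|f_i(x)|\le Cx_i$.

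Inequality (28) of [22] gives $\|f(x)\|\le2\|G_2(x)c\|$. By (7), applied to the coordinates in $N(v)$, the right side is $O(\|x-v\|^2)$ at every vertex $v$. So whenever the solution is unique, (10) shows that the gap is at least $a/t$.

The field can therefore be improved in either of two directions. The scaling $G_1$ is Lipschitz and converges exponentially, while $G_2$ is $C^{1,1}$ and has gap $O(1/t)$. At a degenerate solution, Theorem 3.11 shows that no scaling improves on the rate of $G_2$ without losing smoothness. Theorem 3.6 applies to every choice of the centering weight $\mu$ that makes (3) an admissible field of class $\mathcal H^s$, $s>1$.

**Example 4.2 (dimension three).** When $d=3$, every vertex is in general position. A linear dependence among three facet functionals cannot have all its coefficients of one sign, because the functionals are positive on $\operatorname{int}K_v$. So one of them would be a nonnegative combination of the other two, contrary to Assumption 2.1(c).

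Theorem 3.11 thus gives the exact order for every $s>1$ at every degenerate vertex of every 3-polytope. If $k\ge4$ facets meet at the solution, the best order for $C^\infty$ scalings is $t^{-1/(k-3)}$. This is $1/t$ on the octahedron and $t^{-1/2}$ on the icosahedron. The Lipschitz scaling $G_1$ converges exponentially on both.

**Example 4.3 (general position is needed for $s>2$).** Let $d\ge4$, and consider the pyramid

$$\{x=(y,z)\in R^{d-1}\times R:\ |y_i|\le z\le1\}.$$

Its apex $0$ has degeneracy $d-2\ge2$. Take the positive semidefinite polynomial scaling

$$G(x)=\mathrm{diag}(z^2-y_1^2,\dots,z^2-y_{d-1}^2,0)+(1-z)xx^T.$$

Put $w=y/z$ and $\ell=c_d+\sum_{i<d}c_iw_i$, so that $c^Tx=z\ell$. In the time $d\tau=z\,dt$, the system becomes

$$w_i'=-c_i(1-w_i^2),\qquad z'=-z(1-z)\ell.$$

Hence $\ell$ decreases to $\ell^*=c_d-\sum_{i<d}|c_i|$. Moreover, $z\to1$ if $\ell^*<0$, and $z\to0$ if $\ell^*>0$. In every case $c^Tx$ tends to $\min(0,\ell^*)$, which is the optimal value, so $G$ is admissible.

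If the apex is the unique solution, then $\ell^*>0$ and $\dot z\le-(1-z(0))\ell^*z^2$. The gap is then $O(1/t)$. For every $s>2$, this is faster than the formula of Theorem 3.11 would allow.

## 5. Conclusion.

Degeneracy forces a trade-off between the boundary smoothness of an admissible scaling and the speed of its trajectories. We have determined this trade-off exactly at all degenerate vertices for $1<s\le2$, and at degenerate vertices in general position for all $s>1$. Symmetric cones are the only tangent cones at which differentiability is compatible with exponential convergence to a sharp minimizer from all interior points.

These bounds concern the time variable of autonomous feasible systems in $x$. They are not bounds on the arithmetic complexity of variable-step algorithms, and they do not cover systems with auxiliary variables.

Two questions remain open. The first is the exact exponent for $s>2$ at vertices that are not in general position; Example 4.3 shows that it depends on more than $\kappa(v)$. The second is whether the lower bound of Theorem 3.6 is attained when $s>\kappa(v)+1$.
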